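# Minimum Energy for Robust Gaussian Joint Source-Channel Coding with Arbitrary Profiles under a Data Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian source is sent over an infinite-bandwidth Gaussian channel whose noise level is unknown to the transmitter, and a profile prescribes the distortion at each level. We study the energy this requires when the transmitter also sends independent layered data. For finitely many receivers with distinct noise levels, we find the minimum energy exactly, provided that the data rates exceed explicit finite thresholds. The source may be a vector, the covariance distortion constraints are arbitrary, and the receivers may have noisy Gaussian side information, degraded or not. For a scalar source without side information and any nondecreasing fidelity profile, the infimum over data loads of the energy added by the source is an explicit integral. It equals $(\pi/2)\sqrt\alpha$ for the square-law profile $1+\alpha Q^2$. With neither data nor side information, the same formulas give the minimum energy within a factor of three.

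*Index Terms*: Distortion-noise profile, energy-distortion tradeoff, Gaussian broadcast channel, joint source-channel coding, side information.

## I. Introduction

A transmitter that does not know the channel noise has to serve all noise levels with one signal. Digital codes use energy efficiently at their design level but gain nothing from a better channel. Uncoded transmission does improve with the channel, but it wastes energy. The best compromise is the subject of the Gaussian source broadcast problem with bandwidth expansion, for which the published bounds do not meet even for two receivers [5], [6].

Köken and Tuncel [1] posed the energy-limited form of this problem: find the least energy per source symbol that meets a given distortion at every noise level. They solved it for the linear profile. Later work bounded the answer for square-law, staircase and power-law profiles [2]–[4].

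We consider the same question for a transmitter that also carries a *data load*, that is, independent messages that must be decoded at prescribed noise levels. A sufficient load makes the problem exactly solvable.

- For $K$ receivers with distinct noise levels, and data rates above explicit thresholds, the minimum energy is the energy of the data plus the value of a log-determinant program (Theorem 3). This covers vector sources, covariance constraints and non-degraded Gaussian side information.
- For a scalar source without side information and any nondecreasing profile, the infimum over loads of the energy added by the source is a one-dimensional integral (Theorem 4).

The mechanism is simple. At noise variance $1/Q$, an uncoded copy of the source with energy $a$ conveys $\frac12\log(1+aQ)$ nats per symbol, although that energy could convey $\frac12aQ$. If the copy is placed in one of many orthogonal slots, its position conveys the whole difference as data. No energy is then wasted at the design level, and better receivers still obtain the analog gain. Our converse shows that layers of this kind cannot be improved by any code.

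The converse holds for every load, including the empty one. We do not determine the exact energy with no load. Without side information, we show that it is at most three times our formula, whatever the dimension and the number of receivers.

Section II gives the definitions and Section III reviews earlier work. Section IV contains the lower bound, the coding scheme and the resulting formulas. Section V concludes.

## II. Notation and Preliminaries

Logarithms are natural, $|\cdot|$ is the determinant, and $\preceq$ is the positive semidefinite order. The source $X^n$ consists of i.i.d. vectors $X_i\sim\mathcal N(0,\mathbf I)$ in $\mathbb R^d$. Any nonsingular covariance reduces to this case by a change of coordinates.

The channel adds white Gaussian noise of variance $N$ to its input $U^m$, and $m$ is unrestricted. With the *quality* $Q=1/N$, we write the scaled output as
$$Y_Q=\sqrt Q\,U^m+W^m .$$
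For $\Gamma\succeq0$, let $Z_\Gamma$ denote the observations $\Gamma^{1/2}X_i+W_i'$, $i\le n$. All noises are independent and standard Gaussian. By sufficiency, $Z_{\Gamma+\Gamma'}$ is equivalent to a pair $(Z_\Gamma,Z_{\Gamma'})$ with independent noises.

Receiver $k$ observes $Y_{Q_k}$ and side information $Z_{\Theta_k}$, where
$$0<Q_1<\dots<Q_K,\qquad N_k=1/Q_k,\qquad \Theta_k\succeq0 .$$
The side information is *degraded* if $\Theta_1\preceq\dots\preceq\Theta_K$. This includes the case of no side information. Receiver $k$ has a fidelity target $\mathcal F_k\succ0$.

A *load* $\mathbf R=(R_1,\dots,R_K)$ consists of messages $M_k$, uniform on $\lceil e^{nR_k}\rceil$ values and independent of each other and of the source.

**Definition 1.** Energy $E$ is *achievable* if, for every $\epsilon>0$ and all large $n$, there are an encoder $U^m=f(X^n,M_1,\dots,M_K)$ and decoders such that $\mathbb E\|U^m\|^2\le n(E+\epsilon)$, receiver $k$ recovers $M_1,\dots,M_k$ with probability at least $1-\epsilon$, and its reconstruction satisfies
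$$\frac1n\sum_{i=1}^n\mathbb E\,(X_i-\hat X_{k,i})(X_i-\hat X_{k,i})^T\preceq\mathcal F_k^{-1}+\epsilon\mathbf I .$$
The infimum of the achievable energies is $E_{\min}(\mathcal F,\mathbf R)$.

**Definition 2.** A *profile* is a nondecreasing function $\mathcal F:(0,\infty)\to[1,\infty)$. For a profile we take $d=1$ and no side information, and require distortion at most $1/\mathcal F(Q)+\epsilon$ at every $Q>0$. A load is any finite list of qualities and rates. The rest of Definition 1 is unchanged.

For the empty load, this is the quantity $E_{\min}(\mathcal F)$ of [1], [2]. The data alone need energy
$$E_{\rm d}(\mathbf R)=2\sum_kN_kR_k .$$

We now define the program that appears in our results. For matrices $0=A_0\preceq A_1\preceq\dots\preceq A_K$, put $\Delta_k=A_k-A_{k-1}$ and
$$P_k=\mathbf I+\Theta_k+Q_kA_k,\qquad P_k^-=\mathbf I+\Theta_k+Q_kA_{k-1},$$
$$c_k=N_k\log\frac{|P_k|}{|P_k^-|}=\int_0^1\operatorname{tr}\big[\Delta_k(P_k^-+tQ_k\Delta_k)^{-1}\big]\,dt. \tag{1}$$
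Call $\mathbf A=(A_k)$ *feasible* if $P_k\succeq\mathcal F_k$ for all $k$, and set
$$\mathcal E=\min_{\mathbf A\text{ feasible}}c(\mathbf A),\qquad c(\mathbf A)=\sum_{k=1}^Kc_k. \tag{2}$$

For fixed $\Theta$ and $Q>0$, the difference $\log|\mathbf I+\Theta+QA|-\log|\mathbf I+A|$ is bounded over $A\succeq0$. Collecting the terms in each $A_k$ and using $N_k>N_{k+1}$ gives
$$c(\mathbf A)\ge N_K\log|\mathbf I+A_K|-b \tag{3}$$
for a constant $b$. Hence the minimum in (2) is attained.

## III. Previous Work

### A. Bounds on the Minimum Energy

The lower bounds of [1] derive from the broadcast converses of Reznic, Feder and Zamir [5] and Tian, Diggavi and Shamai [6]. For two noise levels with distortions $D_1,D_2$, they read
$$E_{\min}\ge\sup_{\tau\ge0}\Big[N_1\log\frac{1+\tau}{D_1+\tau}+N_2\log\frac{D_2+\tau}{(1+\tau)D_2}\Big]. \tag{4}$$
For $\mathcal F(Q)=1+\alpha Q^2$, Baniasadi and Tuncel [2] proved
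$$0.9057\sqrt\alpha\le E_{\min}(\mathcal F)\le2.3203\sqrt\alpha .$$
Their scheme sends the error of every quantization layer uncoded. Lev and Khina [4] lowered the upper constant using modulo-lattice layers. Baniasadi [3] gave bounds for staircase profiles.

### B. Source Broadcasting with Data or Side Information

Bross and Lapidoth [7] solved the problem of a scalar source with data streams for two receivers at matched bandwidth. For bandwidth expansion and a message to the stronger of two receivers, Bross and Zalach [8] obtained bounds and energy-distortion exponents. Without data, bounds and special cases are known for vector sources [9] and for receivers with side information [10], [11].

### C. Two Known Tools

**Lemma 1** ([12], [13]). *If $\xi$ is a random vector with finite second moment, then $I(\xi;\Gamma^{1/2}\xi+W)$ is concave in $\Gamma\succeq0$.*

For bounded $\xi$, the second derivative in a direction $\Delta$ is $-\frac12\mathbb E\operatorname{tr}(\Delta\Sigma\Delta\Sigma)\le0$, where $\Sigma$ is the posterior covariance. The general case follows by approximation in $L^2$.

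**Lemma 2** (soft covering [14]). *Let $(X,C)$ be jointly Gaussian with $I(X;C)<r$. Draw $\lceil e^{nr}\rceil$ independent codewords $C^n(j)$ from $p_C^n$. The expected total variation distance between $p_X^n$ and the uniform mixture of the laws $p^n_{X|C}(\cdot\,|C^n(j))$ tends to zero.*

## IV. Main Results

### A. Lower Bound for $E_{\min}(\mathcal F,\mathbf R)$

**Theorem 1.** *In the setting of Definition 1, every load satisfies*
$$E_{\min}(\mathcal F,\mathbf R)\ge E_{\rm d}(\mathbf R)+\mathcal E .$$

As in [5], [6], we give the receivers auxiliary noisy copies of the source. The new step is to compare consecutive receivers along a line on which the channel improves while the auxiliary copy deteriorates.

Fix a code as in Definition 1. For $0\le k\le K$, let
$$J_k(Q,\Gamma)=\frac2n\,I(X^n,U^m;Y_Q,Z_\Gamma\mid M_1,\dots,M_k).$$
Below, $o(1)$ tends to zero as $\epsilon\to0$ and $n\to\infty$, with all matrices fixed.

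**Lemma 3.**

*(a) $J_k$ is nonnegative and jointly concave, and $J_k(0,\Gamma)=\log|\mathbf I+\Gamma|$.*

*(b) $J_0(Q,\Gamma)\le\log|\mathbf I+\Gamma|+Q(E+\epsilon)$.*

*(c) If $\Gamma\succeq\Theta_k$, then $J_{k-1}(Q_k,\Gamma)\ge J_k(Q_k,\Gamma)+2R_k-o(1)$.*

*(d) If $0\preceq T\preceq T'$, then*
$$J_k(Q_k,\Theta_k+T')-J_k(Q_k,\Theta_k+T)\le\log\frac{|\mathcal F_k+T'|}{|\mathcal F_k+T|}+o(1).$$

*Proof.* For (a), apply Lemma 1 to $\xi=(U^m,X^n)$, conditionally on $M_1,\dots,M_k$, with the matrix $\operatorname{diag}(Q\mathbf I_m,\Gamma,\dots,\Gamma)$. The value at $Q=0$ follows from the independence of source and messages.

Part (b) follows from the chain rule and $I(U^m;Y_Q|Z_\Gamma)\le\frac Q2\mathbb E\|U^m\|^2$.

Part (c) is Fano's inequality, because
$$J_{k-1}-J_k=\tfrac2nI(M_k;Y_Q,Z_\Gamma\mid M_1,\dots,M_{k-1}).$$

For (d), put $F=(\mathcal F_k^{-1}+\epsilon\mathbf I)^{-1}$ and
$$\tilde X_i=(F+T)^{-1}\big(F\hat X_{k,i}+T^{1/2}Z_{T,i}\big).$$
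Its error is $(F+T)^{-1}\big(F(X_i-\hat X_{k,i})-T^{1/2}W_i'\big)$. The two terms are independent, so the averaged second moment of the error is at most $(F+T)^{-1}$. The left side of (d) equals
$$\tfrac2nI(X^n;Z_{T'-T}\mid Y_{Q_k},Z_{\Theta_k},Z_T,M_1,\dots,M_k).$$
Subtract $(T'-T)^{1/2}\tilde X_i$ from the $i$th component of $Z_{T'-T}$. The Gaussian entropy bound and the concavity of $\log|\cdot|$ bound this information by
$$\log\big|\mathbf I+(T'-T)(F+T)^{-1}\big|=\log\frac{|F+T'|}{|F+T|}.$$
Finally, $F\to\mathcal F_k$ as $\epsilon\to0$. ∎

The auxiliary copies must be chosen so that nothing is lost in directions where a constraint is slack or a layer is empty. We build them from Lagrange multipliers, in the spirit of channel enhancement [15].

Add a fictitious receiver with $Q_{K+1}=L>\max(1,Q_K)$ and $\Theta_{K+1}=0$, so that $P_{K+1}^-=\mathbf I+LA_K$. Let
$$c_L(\mathbf A)=c(\mathbf A)-L^{-1}\log|P_{K+1}^-| .$$
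By (3),
$$c_L(\mathbf A)\ge(1-Q_K/L)\,c(\mathbf A)-(d\log L+Q_Kb)/L. \tag{5}$$
Thus $c_L$ has a feasible minimizer.

**Lemma 4.** *Let $\mathbf A$ minimize $c_L$, and put $T_{K+1}=0$. There are matrices $0\preceq T_k\preceq T_k'$, $1\le k\le K$, such that*
$$P_k+T_k'=P_{k+1}^-+T_{k+1}, \tag{6}$$
$$\frac{|P_k+T_k|}{|P_k^-+T_k|}=\frac{|P_k|}{|P_k^-|},\qquad
\frac{|\mathcal F_k+T_k'|}{|\mathcal F_k+T_k|}=\frac{|P_k+T_k'|}{|P_k+T_k|}. \tag{7}$$

*Proof.* The feasible set is convex, so $\mathbf A$ also minimizes the linearization of $c_L$ at $\mathbf A$. That is a semidefinite program, and it is strictly feasible at $A_k=(t+k)\mathbf I$, $k\ge1$, for large $t$. Duality gives $\Lambda_k,\Psi_k\succeq0$, with $\Psi_{K+1}=0$, such that
$$P_k^{-1}-(P_{k+1}^-)^{-1}=\Lambda_k+\Psi_k-\Psi_{k+1},$$
$$\Lambda_k(P_k-\mathcal F_k)=0,\qquad\Psi_k\Delta_k=0 .$$

Define $H_k=P_k^{-1}-\Psi_k$ and $H_k^-=(P_k^-)^{-1}-\Psi_k$. Then
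$$H_k^-\succeq H_k=H_{k+1}^-+\Lambda_k\succeq H_{k+1}^- .$$
Since $H_{K+1}^-\succ0$, all these matrices are positive definite. Set
$$T_k=H_k^{-1}-P_k,\qquad T_k'=(H_{k+1}^-)^{-1}-P_k .$$
From $P_k^{-1}\succeq H_k\succeq H_{k+1}^-$ we get $0\preceq T_k\preceq T_k'$.

Because $\Psi_k\Delta_k=\Delta_k\Psi_k=0$,
$$H_k^--H_k=Q_k(P_k^-)^{-1}\Delta_kP_k^{-1}=Q_kH_k^-\Delta_kH_k .$$
Hence $(H_k^-)^{-1}=H_k^{-1}-Q_k\Delta_k=P_k^-+T_k$. The identity $(H_k^-)^{-1}=P_k^-+T_k$ also holds for $k=K+1$, and (6) follows.

The first identity in (7) now reads
$$|\mathbf I+Q_kH_k^-\Delta_k|=|\mathbf I+Q_k(P_k^-)^{-1}\Delta_k|,$$
which holds because $\Psi_k\Delta_k=0$. For the second, $\Lambda_k(P_k-\mathcal F_k)=0$ gives
$$\frac{|\mathcal F_k+T_k|}{|P_k+T_k|}=|\mathbf I-H_k(P_k-\mathcal F_k)|=|\mathbf I-H_{k+1}^-(P_k-\mathcal F_k)|=\frac{|\mathcal F_k+T_k'|}{|P_k+T_k'|}.$$
∎

*Proof of Theorem 1.* Take the matrices of Lemma 4, which do not depend on the code. For $1\le k\le K+1$, define
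$$\Phi_k=N_k\big[J_{k-1}(Q_k,\Theta_k+T_k)-\log|P_k^-+T_k|\big].$$
By Lemma 3(a) and (b),
$$\Phi_1\le E+\epsilon,\qquad\Phi_{K+1}\ge-L^{-1}\log|P_{K+1}^-| .$$
For $k\le K$, Lemma 3(c) and (d), together with (7), give
$$\Phi_k\ge2N_kR_k+c_k+N_k\big[J_k(Q_k,\Theta_k+T_k')-\log|P_k+T_k'|\big]-o(1). \tag{8}$$

For $0\le Q\le Q_{k+1}$, consider
$$\Gamma(Q)=\Theta_{k+1}+T_{k+1}+(Q_{k+1}-Q)A_k\succeq0,$$
$$\psi(Q)=J_k(Q,\Gamma(Q))-\log|P_k+T_k'| .$$
By (6), $\Gamma(Q_k)=\Theta_k+T_k'$ and $\mathbf I+\Gamma(0)=P_k+T_k'$. So the bracket in (8) is $\psi(Q_k)$. By Lemma 3(a), $\psi$ is concave and $\psi(0)=0$. Therefore
$$\frac{\psi(Q_k)}{Q_k}\ge\frac{\psi(Q_{k+1})}{Q_{k+1}}=\Phi_{k+1}.$$

We have shown that $\Phi_k\ge\Phi_{k+1}+2N_kR_k+c_k-o(1)$. Summing over $k$ yields $E\ge E_{\rm d}(\mathbf R)+c_L(\mathbf A)$. Now use (5) with $c(\mathbf A)\ge\mathcal E$, and let $L\to\infty$. ∎

### B. Upper Bound for $E_{\min}(\mathcal F,\mathbf R)$

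As in [2], each layer may quantize the source, and it sends the quantization error uncoded. In our scheme, the data and the quantization index select the position of that signal. A layer then costs the larger of two energies rather than their sum.

Signalling by the subspace that holds a random vector is familiar from noncoherent communication [16]. The analysis uses the joint decoding idea of hybrid coding [17] and the likelihood encoder [18].

**Theorem 2.** *Let $0=A_0\preceq\dots\preceq A_K$ and $\mathbf I=\beta_0\preceq\dots\preceq\beta_K$. Put $\Pi_{k,l}=\beta_k+\Theta_l+Q_lA_k$, and suppose that $\Pi_{k,k}\succeq\mathcal F_k$ for all $k$. Then*
$$E_{\min}(\mathcal F,\mathbf R)\le\sum_{k=1}^K\max\Big\{\operatorname{tr}(\Delta_k\beta_k^{-1}),\ \max_{l\ge k}N_l\Big(2R_k+\log\frac{|\Pi_{k,l}|}{|\Pi_{k-1,l}|}\Big)\Big\}. \tag{9}$$
*If the side information is degraded, the inner maximum is attained at $l=k$.*

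*Proof.* Let $e_k$ be any number larger than the $k$th summand. Define the single-letter variables
$$C_k=(\beta_k-\beta_{k-1})^{1/2}X+W_k,\qquad S_k=X-\mathbb E[X\mid C_1,\dots,C_k].$$
The error $S_k$ has covariance $\beta_k^{-1}$. Put $b_k=e_k-\operatorname{tr}(\Delta_k\beta_k^{-1})>0$ and $r_k=I(X;C_k)+\delta$, where $\delta>0$ is small.

*Encoding.* Layer $k$ has one slot of $n(d+1)$ channel uses for each pair $(\mu,j)$, where $\mu$ is a value of $M_k$ and $j\le\lceil e^{nr_k}\rceil$. Each slot is labelled by an independent codeword $C_k^n(\mu,j)\sim p_{C_k}^n$.

The encoder draws $j_k$ with probability proportional to $p^n_{X|C_k}(X^n|C_k^n(M_k,j))$, independently across layers given $X^n$. It computes $S_{k,i}$ from the selected codewords. In slot $(M_k,j_k)$ it sends
$$\big(\Delta_k^{1/2}S_{k,i},\ \sqrt{b_k}\big),\qquad i=1,\dots,n,$$
and it leaves all other slots empty.

*An ideal law.* By Lemma 2, the joint law of $X^n$, $M_k$, $j_k$ and the $k$th codebook is within vanishing total variation distance of the following law:

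- $X^n$ and the selected codeword are i.i.d. copies of $(X,C_k)$;
- $(M_k,j_k)$ is uniform and independent of them;
- the remaining codewords are drawn independently from $p^n_{C_k}$.

Both laws have the same marginal of $X^n$, and the layers are conditionally independent given $X^n$. Replacing all layers by their ideal versions therefore changes any probability by at most the sum of $K$ vanishing terms. We work under the resulting ideal law.

*Decoding.* Receiver $l$ decodes layers $k=1,\dots,l$ in order. In single-letter form, its output in the occupied slot is
$$O_k=\sqrt{Q_l}\,(\Delta_k^{1/2}S_k,\sqrt{b_k})+W .$$
Let $G$ consist of its side information and the pairs $(C_j,O_j)$, $j<k$. With $\varphi$ the standard Gaussian density, put
$$\ell(c,o,g)=\frac{p(c,o\mid g)}{p_{C_k}(c)\,\varphi(o)} .$$
The receiver selects the unique slot whose label and output satisfy
$$\sum_i\log\ell(c_i,o_i,G_i)\ge n(R_k+r_k+\delta).$$

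To bound the probability of a first error, we may use the true $G^n$. For an empty slot, $\prod_i\ell$ has mean one. By Markov's inequality and the union bound, some empty slot passes with probability at most $4e^{-n\delta}$.

Now consider the occupied slot. Given $C_1,\dots,C_j$, the output $O_j$ is equivalent to $\sqrt{Q_l}\Delta_j^{1/2}X+W$. The conditional covariance of $X$ is therefore $\Pi_{k-1,l}^{-1}$ given $G$, and $\Pi_{k,l}^{-1}$ given $(G,C_k,O_k)$. It follows that
$$\begin{aligned}
\mathbb E\log\ell&=\mathbb E\log\frac{p(C_k,O_k\mid X,G)}{p_{C_k}(C_k)\varphi(O_k)}-I(X;C_k,O_k\mid G)\\
&=I(X;C_k)+\frac{Q_le_k}2-\frac12\log\frac{|\Pi_{k,l}|}{|\Pi_{k-1,l}|}.
\end{aligned}$$
By the choice of $e_k$, this exceeds $R_k+r_k+\delta$ for small $\delta$. The occupied slot thus passes with probability tending to one. After layer $l$, the receiver applies the single-letter linear estimator, whose error covariance is $\Pi_{l,l}^{-1}\preceq\mathcal F_l^{-1}$.

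*A deterministic code.* By the law of large numbers, the following hold together with probability tending to one, under the ideal law and hence under the actual one:

- all decoding decisions are correct;
- $\|U^m\|^2\le n(\sum_ke_k+\epsilon)$;
- each empirical error covariance is at most $\mathcal F_l^{-1}+\frac\epsilon2\mathbf I$;
- each reconstruction has squared norm at most $2nd$.

Fix codebooks and encoder randomness for which the failure probability still vanishes. Let the encoder send zero when its bound is violated, and let a decoder output zero when its norm bound is violated. On the failure event, the squared error per symbol is at most $2\|X^n\|^2/n+4d$. This is uniformly integrable, so its contribution vanishes. This proves (9).

For the last claim, write
$$N_l\log\frac{|\Pi_{k,l}|}{|\Pi_{k-1,l}|}=\int_0^1\operatorname{tr}\Big[\big(N_l(\beta_k-\beta_{k-1})+\Delta_k\big)\big((1-t)\Pi_{k-1,l}+t\Pi_{k,l}\big)^{-1}\Big]dt. \tag{10}$$
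With degraded side information, both factors are positive semidefinite and nonincreasing in $l$. ∎

### C. The Minimum Energy for $K$ Receivers

**Theorem 3.** *In the setting of Definition 1, let $\mathbf A$ attain the minimum in (2).*

*(a) If*
$$R_k\ge\frac{\operatorname{tr}\Delta_k-c_k}{2(N_k-N_{k+1})}\qquad\text{for all }k<K, \tag{11}$$
*then*
$$\boxed{E_{\min}(\mathcal F,\mathbf R)=E_{\rm d}(\mathbf R)+\mathcal E.}$$
*With degraded side information, it suffices that $R_k\ge\frac12Q_k(\operatorname{tr}\Delta_k-c_k)$ for $k<K$.*

*(b) If the side information is degraded and $R_k\ge R>0$ for all $k$, then*
$$0\le E_{\min}(\mathcal F,\mathbf R)-E_{\rm d}(\mathbf R)-\mathcal E\le\frac{d^2N_1}{2R}.$$

*(c) With no side information and no load, $\mathcal E\le E_{\min}\le3\mathcal E$.*

*Proof.* All the lower bounds are Theorem 1.

(a) Use Theorem 2 with $\beta_k=\mathbf I$ for $k<K$. Make the last layer digital, by taking $\beta_K=\mathbf I+Q_K\Delta_K$ and replacing $A_K$ with $A_{K-1}$. That layer costs $2N_KR_K+c_K$.

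For $k<K$, the term $l=k$ in (9) is $2N_kR_k+c_k$. By (10), every other term in the maximum is at most $2N_{k+1}R_k+\operatorname{tr}\Delta_k$. Under (11), the term $l=k$ is therefore the largest. In the degraded case, it only has to be compared with $\operatorname{tr}\Delta_k$.

(b) Choose $\eta\in(0,1)$ with $\eta/(1-\eta)=d/(2R)$. Use Theorem 2 with the matrices $(1-\eta)A_k$ and $\beta_k=\mathbf I+\eta Q_kA_k$. Since $\Delta_k\preceq A_k$, the trace term in (9) is at most $(1-\eta)dN_k/\eta=2RN_k$. It can therefore be dropped.

Put $u_1=0$ and $u_k=1-N_k/N_{k-1}$ for $k\ge2$. Then $\Pi_{k,k}=P_k$ and
$$\Pi_{k-1,k}=P_k^--\eta u_kQ_kA_{k-1}\succeq(1-\eta u_k)P_k^- .$$
The excess over $E_{\rm d}+\mathcal E$ is at most
$$-d\sum_kN_k\log(1-\eta u_k)\le\frac{d\eta}{1-\eta}\sum_{k\ge2}(N_{k-1}-N_k)\le\frac{d^2N_1}{2R}.$$

(c) Put $Q_0=0$. Use Theorem 2 with $\mathbf A$ and
$$\beta_k=\beta_{k-1}+Q_k\Delta_k+B_k,\qquad B_k=\int_{Q_{k-1}}^{Q_k}sA_{k-1}^2(\mathbf I+sA_{k-1})^{-1}ds .$$
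The map $A\mapsto A(\mathbf I+sA)^{-1}$ preserves $\preceq$, so
$$\begin{aligned}
P_k-\beta_k&=\sum_{j\le k}\int_{Q_{j-1}}^{Q_j}A_{j-1}(\mathbf I+sA_{j-1})^{-1}ds\\
&\preceq\int_0^{Q_k}A_k(\mathbf I+sA_k)^{-1}ds=\log P_k\preceq\tfrac12P_k .
\end{aligned}$$
Here $\log P_k$ is the matrix logarithm. By (1),
$$\operatorname{tr}(\Delta_k\beta_k^{-1})\le2\operatorname{tr}(\Delta_kP_k^{-1})\le2c_k .$$

Next, $\Pi_{k,k}\succeq P_k$, $\Pi_{k-1,k}\succeq P_k^-$, and $\Pi_{k,k}-\Pi_{k-1,k}=2Q_k\Delta_k+B_k$. For $B\succeq0$, the increment $\log|P+B|-\log|P|$ is nonincreasing in $P$ and at most $\operatorname{tr}(BP^{-1})$. Hence layer $k$ costs at most
$$2c_k+N_k\operatorname{tr}\big(B_k(P_k^-)^{-1}\big).$$

Let $t_k=\operatorname{tr}(A_kP_k^{-1})$, with $t_0=0$. Then
$$\begin{aligned}
N_k\operatorname{tr}\big(B_k(P_k^-)^{-1}\big)&\le\int_{Q_{k-1}}^{Q_k}\operatorname{tr}\big[A_{k-1}^2(\mathbf I+sA_{k-1})^{-2}\big]ds\\
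&=t_{k-1}-t_k+N_k\operatorname{tr}\big[(P_k^-)^{-1}-P_k^{-1}\big].
\end{aligned}$$
The last term equals $\int_0^1\operatorname{tr}[\Delta_k(P_k^-+tQ_k\Delta_k)^{-2}]\,dt$, which is at most $c_k$ because $P_k^-\succeq\mathbf I$. Summing over $k$ gives $E_{\min}\le3\mathcal E-t_K\le3\mathcal E$. ∎

Some condition on the load is necessary in (a). Take $d=1$, $K=2$, $\mathcal F_1=1<\mathcal F_2$ and $\Theta_2=0$. With no load, the minimum energy is the point-to-point value $N_2\log\mathcal F_2$. On the other hand, the choice $A_1=A_2=N_2(\mathcal F_2-1)$ gives
$$\mathcal E\le\frac{N_2(\mathcal F_2-1)}{1+\Theta_1},$$
which tends to zero as $\Theta_1\to\infty$. With side information, a load can thus reduce the cost of the source by an arbitrarily large factor.

### D. Arbitrary Fidelity-Quality Profiles

For a profile $\mathcal F$, let $q(a)$ be the quality at which uncoded transmission with energy $a$ first fails, and define
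$$q(a)=\inf\{Q>0:\mathcal F(Q)>1+aQ\},\qquad
\mathcal E(\mathcal F)=\int_0^\infty\frac{da}{1+a\,q(a)}. \tag{12}$$
If the set is empty, then $q(a)=\infty$ and the integrand is zero.

**Theorem 4.** *For every profile,*
$$\inf_{\mathbf R}\big[E_{\min}(\mathcal F,\mathbf R)-E_{\rm d}(\mathbf R)\big]=\mathcal E(\mathcal F),$$
*where the infimum is over all finite loads. It is attained if $\mathcal F$ is a right-continuous staircase with finitely many steps and $\mathcal F(0+)=1$. With no load,*
$$\mathcal E(\mathcal F)\le E_{\min}(\mathcal F)\le3\mathcal E(\mathcal F).$$

*Proof. Finitely many qualities.* Let $\mathcal Q=\{Q_1,\dots,Q_K\}$, and define $q_{\mathcal Q}$ as in (12) with $Q$ restricted to $\mathcal Q$. In the scalar case, (1) reads
$$c_k=\int_{A_{k-1}}^{A_k}\frac{da}{1+aQ_k}.$$
If $q_{\mathcal Q}(a)=Q_j$, feasibility forces $A_j>a$, so $a\in[A_{k-1},A_k)$ for some $k\le j$. Thus the value of (2) is
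$$\int_0^\infty\frac{da}{1+a\,q_{\mathcal Q}(a)}, \tag{13}$$
and it is attained by $A_k=\max_{j\le k}(\mathcal F(Q_j)-1)/Q_j$. For a finite staircase only the jump points matter, and Theorem 3(a) gives attainment.

*Lower bound.* Let $\mathcal Q$ increase through finite sets that contain the qualities of the load and have dense union. Since $\mathcal F$ is nondecreasing, the set in (12) contains a right neighbourhood of each of its points. Hence $q_{\mathcal Q}\downarrow q$. Theorem 1, (13) and monotone convergence give
$$E_{\min}(\mathcal F,\mathbf R)\ge E_{\rm d}(\mathbf R)+\mathcal E(\mathcal F).$$

*Reduction to a grid.* Assume $\mathcal E(\mathcal F)<\infty$. Then $q(a)>0$ for some $a$, so $(\mathcal F(Q)-1)/Q$ is bounded near zero.

Fix $\lambda>1$, put $\tilde{\mathcal F}(Q)=\mathcal F(\lambda Q)$, and let $\tilde q$ correspond to $\tilde{\mathcal F}$. A change of variables gives $\mathcal E(\tilde{\mathcal F})=\lambda\mathcal E(\mathcal F)$.

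For large $g$, a code that meets $\tilde{\mathcal F}$ within $\epsilon$ on the grid $\{\lambda^j:|j|\le g\}$ meets $\mathcal F$ within $2\epsilon$ everywhere. Indeed, a receiver does at least as well as the grid point below it. Below the grid the output zero suffices, since $\mathcal F(0+)=1$. Above the grid, $1/\mathcal F$ is within $\epsilon$ of its limit.

It therefore suffices to bound the energy on these grids uniformly in $g$. With no load, Theorem 3(c) and (13) give the bound $3\lambda\mathcal E(\mathcal F)$, and we let $\lambda\downarrow1$.

*A nearly optimal load.* Put
$$a_j=\sup_{i\le j}\frac{\tilde{\mathcal F}(\lambda^i)-1}{\lambda^i}<\infty ,$$
and note that $\tilde q(a)\le\lambda^j$ for $a<a_j$. Fix an integer $h\ge1$. At each quality $\lambda^j$ with $-h<j\le h$, place the rate $\frac12\lambda^j(a_j-a_{j-1})$. This load does not depend on $g$.

For $g>h$, serve the grid points $j\le h$ by Theorem 2, with all $\beta_j=1$ and gains $a_{\max(j,-h)}$. The energy in excess of $E_{\rm d}$ is at most
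$$a_{-h}+\sum_{-h<j\le h}\int_{a_{j-1}}^{a_j}\frac{da}{1+a\lambda^j}\le(1+a_0\lambda^{-h})\,\lambda\mathcal E(\mathcal F).$$
Serve the points $j>h$ by a second code, with no load, on separate channel uses. By Theorem 3(c) and (13), its energy is at most
$$3\int_0^\infty\frac{da}{1+a\max(\tilde q(a),\lambda^h)} .$$
This tends to zero as $h\to\infty$, by dominated convergence. Letting $h\to\infty$ and then $\lambda\downarrow1$ completes the proof. ∎

Table I evaluates (12) for several profiles. Each value is the exact infimum in Theorem 4, and is also a lower bound on the energy with no load.

**Table I.** Values of $\mathcal E(\mathcal F)$.

| Profile | Earlier lower bound, no load | $\mathcal E(\mathcal F)$ |
|---|---|---|
| $1+\alpha Q$ | $\alpha$ [1] | $\alpha$ |
| $1+\alpha Q^2$ | $0.9057\sqrt\alpha$ [2] | $\frac\pi2\sqrt\alpha$ |
| $1+\alpha Q^p$, $p>1$ | – | $\alpha^{1/p}\,\dfrac{\pi(1-1/p)}{\sin(\pi/p)}$ |
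| Steps to $2$ at $Q=1$ and to $16$ at $Q=4$ | $\approx0.860$, from (4) | $\log2+\frac14\log\frac{16}5\approx0.984$ |

In the last row, the formula is already exact with a single data stream of $\frac12(1-\log2)<0.16$ nats per source symbol at $Q=1$.

## V. Conclusions and Future Work

We determined the minimum energy for broadcasting a Gaussian vector source to any finite number of receivers with distinct noise levels and Gaussian side information, when the channel also carries enough data. Uncoded copies of the source, positioned by the data and followed by one digital layer, are optimal. For scalar profiles, the infimum over loads of the added energy is the integral (12).

Three questions remain. We have not shown that the thresholds in Theorem 3(a) are the smallest possible, and the exact energy below them is open, including that of the square-law profile with no load. The scheme uses a bandwidth exponential in $n$, and it would be useful to know how much is needed. Finally, the multiple access version proposed in [2] could be studied with a data load at each transmitter.
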